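# Minimax Rates, up to Logarithms, for Trace-Norm Multiclass Logistic Regression with Heavy-Tailed Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L$-class logistic regression in $\mathbb R^d$ over a trace-norm ball of radius $\tau$. Every one-dimensional projection of the covariates has $p$-th moment at most $\sigma^p$, for some $p\in(0,2]$. For $B=\tau\sigma\ge1$, we show that the minimax excess log-loss from $n$ samples is, up to logarithmic factors,

$$\min\Big\{\frac{Ld}{n},\ \max\Big\{\Big(\frac{Bd}{n}\Big)^{\frac p{p+1}},\Big(\frac{B^2}{n}\Big)^{\frac p{p+2}}\Big\}\Big\},$$

whenever this quantity is at most one. The upper bound holds with high probability and does not assume a correct model. If the model is correct, Frank-Wolfe on the empirical risk attains the rate once its predicted probabilities are bounded away from zero. In contrast, for $B\gtrsim\log L$ and $2\le d\le n$, every method that predicts with the softmax of a single matrix has worst-case error at least of order $\min\{1,B(d/n)^{1-1/p}\}$. This includes all robust stochastic Frank-Wolfe methods.

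## 1 INTRODUCTION

Given $(a,y)\in\mathbb R^d\times[L]$, consider the problem

$$\min_{X\in\mathcal X}\ \mathbb E\,\ell(Xa,y),\qquad \ell(z,y):=\log\sum_{l=1}^Le^{z_l}-z_y,\tag{1}$$

where $\mathcal X:=\{X\in\mathbb R^{L\times d}:\|X\|_{tr}\le\tau\}$. Write $s_X(y|a):=e^{-\ell(Xa,y)}$ for the softmax predictor. For any conditional distribution $q$, define

$$R(q):=\mathbb E[-\log q(y|a)],\qquad \mathcal E(q):=R(q)-\min_{X\in\mathcal X}R(s_X).$$

The minimum is attained, by Fatou's lemma and compactness, and is at most $\log L$. We observe $n$ independent copies of $(a,y)$ and use the following assumptions, with $p\in(0,2]$.

**Assumption 1.1** (Weak moment). For every unit vector $v$, $\mathbb E|\langle v,a\rangle|^p\le\sigma^p$.

**Assumption 1.2** (Strong moment). $\mathbb E\|a\|^p\le\sigma^p$.

**Assumption 1.3** (Correct model). $\mathbb P(y|a)=s_{\bar X}(y|a)$ for some $\bar X\in\mathcal X$.

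Tang et al. [2022] use (1), with Student-$t$ and Pareto covariates of infinite variance, to test their robust stochastic Frank-Wolfe algorithms. Such covariates produce heavy-tailed gradients, which their algorithms clip. For general convex problems with $p$ gradient moments, the best possible error decays as $n^{-(1-1/p)}$, which is very slow for $p$ near one. We ask: *is this slow rate a property of the prediction problem behind (1)?*

It is not. The slow rate is unavoidable when the prediction has the form $s_{\widehat X}$, but polynomially faster rates are available otherwise. Put

$$B:=\tau\sigma,\qquad r:=\min\Big\{\frac{Ld}{n},\ \max\Big\{\Big(\frac{Bd}{n}\Big)^{\frac p{p+1}},\Big(\frac{B^2}{n}\Big)^{\frac p{p+2}}\Big\}\Big\}.\tag{2}$$

Throughout we assume $n,L\ge2$, $B\ge1$ and $r\le1$. These conditions imply $d\le n$ and $r\ge d/n$.

**Contributions.** Under Assumption 1.1 we prove the following.

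- The minimax excess risk is $r$ up to logarithmic factors, with or without Assumption 1.3 (Theorems 3.1 and 3.2). This includes $p\le1$, where the covariates need not have a mean.
- Under Assumption 1.3, approximate empirical risk minimizers attain this rate after their probabilities are floored. Frank-Wolfe finds one without any robust gradient estimator (Theorem 3.3).
- Without the floor, and for $B\gtrsim\log L$ and $d\ge2$, the error is at least of order $\min\{1,B(d/n)^{1-1/p}\}$. The rate $B(d/n)^{1-1/p}$ is attained for $p>1$ (Theorem 3.4).

Theorem 3.5 gives a dimension-free version under Assumption 1.2.

**Related works.** Recent analyses of clipped methods include Sfyraki and Wang [2025], Liu [2025] and H. Zhang et al. [2026]. The directional-moment bounds of Liu [2025] have the leading term $(d/n)^{1-1/p}$. All these methods return a single point, so our lower bound for softmax predictors applies to them.

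Trace-norm multiclass learning was studied by Amit et al. [2007], Lei et al. [2019], and Levy and Abramovich [2023]. The bounds that we know for it concern bounded or light-tailed covariates, and either decay as $n^{-1/2}$ or depend on the rank.

The benefit of predicting outside the logistic model is known [Kakade and Ng, 2004, Hazan et al., 2014, Foster et al., 2018, Mourtada and Gaïffas, 2022, Qian et al., 2024]. Those works give parametric rates such as the first term of (2), and we claim no novelty for that term. Our contribution concerns the high-dimensional regime, where $Ld$ may exceed $n$. To our knowledge, the rate (2) is new there even for $p=2$, where it contains the exponent $2/3$.

We borrow several tools. Gaussian-Wishart priors have been used to favor low rank by Yang et al. [2018] and, in marginal form, by Dalalyan [2020]. Our choice of covariance is guided by the variational formula for the trace norm [Argyriou et al., 2008]. The PAC-Bayesian arguments follow Catoni [2004] and T. Zhang [2006]. Algorithm 2 uses the update of Orseau et al. [2017], and Lemma 4.4 is a version of the argument of van der Hoeven et al. [2023]. The main new step is Proposition 4.3, whose first case has a complexity bound that does not involve $L$.

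## 2 ALGORITHMS

Both algorithms use the floored softmax

$$f_X(y|a):=\Big(1-\frac1n\Big)s_X(y|a)+\frac1{nL}.$$

With $m:=\log(nL)>1$, we have $0\le-\log f_X\le m$.

**Algorithm 1** (Frank-Wolfe with floored predictions)

*Input:* the sample, a threshold $\rho$, a number of iterations $N$.

1. Let $\widehat R_\rho(X):=\frac1n\sum_i\ell(Xa_i,y_i)\mathbb 1\{\|a_i\|\le\rho\}$ and $X_0:=0$.
2. For $k=0,\dots,N-1$, compute $V_k\in\arg\min_{V\in\mathcal X}\langle\nabla\widehat R_\rho(X_k),V\rangle$ and set $X_{k+1}:=X_k+\frac2{k+2}(V_k-X_k)$.

*Return:* $f_{X_N}$.

Each call to the linear minimization oracle (LMO) computes one leading singular pair. The threshold serves only to bound the number of iterations.

The second algorithm uses a prior $\pi$ on pairs $(\Omega,X)$, where $\Omega$ is a positive definite $d\times d$ matrix. Let $\gamma:=r^{1/p}/\sigma$.

- If $r<Ld/n$, draw $\Omega$ from the Wishart law $\mathcal W(2d+1,\gamma^{-2}I)$. Given $\Omega$, draw the rows of $X$ independently from $N(0,\Omega^{-1})$. Set $h:=1$.
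- If $r=Ld/n$, fix $\Omega=d\gamma^{-2}I$ and draw the entries of $X$ independently from $N(0,\gamma^2/d+\tau^2/(Ld))$. Set $h:=\log(e+B^2r^{-2/p})$.

**Algorithm 2** (Mixture of floored predictors)

1. Let $w_1:=\pi$.
2. For $t=1,\dots,n$, set
$$q_t:=\int f_X\,dw_t,\qquad u_t(X):=\frac{f_X(y_t|a_t)}{q_t(y_t|a_t)},\qquad dw_{t+1}:=\frac{1+u_t}{2}\,dw_t.$$

*Return:* $\bar q:=\frac1n\sum_tq_t$.

Since $\int u_t\,dw_t=1$, every $w_t$ is a probability measure.

## 3 MAIN RESULTS

Below, $C$ denotes an absolute constant, $\delta\in(0,1)$, and learners may be randomized. We begin with the lower bound.

**Theorem 3.1.** *Let $M:=\min\{d,nr/d\}$. For every learner $\widehat q$, there is a law satisfying Assumptions 1.1 and 1.3 under which, with probability at least $1/16$,*

$$\mathcal E(\widehat q)\ge\frac{r}{1152}\Big(1+\frac{\log L}{\sqrt M}\Big)^{-p}.$$

The matching upper bound assumes nothing about the labels.

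**Theorem 3.2.** *Under Assumption 1.1, Algorithm 2 satisfies, with probability at least $1-\delta$,*

$$\mathcal E(\bar q)\le C\Big[(m^{1-p/2}+h)\,r+\frac{m\log(2/\delta)}n\Big].$$

For a correct model, integration can be replaced by optimization. Let $\widehat R:=\widehat R_\infty$ be the ordinary empirical risk.

**Theorem 3.3.** *Suppose that Assumptions 1.1 and 1.3 hold.*

*(a) With probability at least $1-\delta$, for every $\epsilon\ge0$ and every $\widehat X\in\mathcal X$ with $\widehat R(\widehat X)\le\min_{\mathcal X}\widehat R+\epsilon$,*

$$\mathcal E(f_{\widehat X})\le Cm\,\epsilon+Cm^2\Big[hr+\frac{\log(2/\delta)}n\Big].$$

*(b) Run Algorithm 1 with $\rho=\sigma\sqrt d\,r^{-1/p}$ and $N=\lceil8B^2d\,r^{-1-2/p}\rceil$ LMO calls. With probability at least $1-\delta$,*

$$\mathcal E(f_{X_N})\le Cm^2\Big[hr+\frac{\log(2/\delta)}n\Big].$$

The next result shows that the floor cannot be dropped.

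**Theorem 3.4.** *(a) Let $d\ge2$ and $B\ge50\log(2L)$. For every learner that outputs a matrix $\widehat X\in\mathbb R^{L\times d}$, there is a law satisfying Assumptions 1.1 and 1.3 under which, with probability at least $1/8$,*

$$\mathcal E(s_{\widehat X})\ge\min\Big\{\frac1{36},\ \frac B{1000}\Big(\frac dn\Big)^{1-1/p}\Big\}.$$

*(b) If Assumption 1.1 holds with $p>1$, some learner outputs $\widehat X\in\mathcal X$ with $\mathbb E\,\mathcal E(s_{\widehat X})\le15B(d/n)^{1-1/p}$.*

For $p\le1$, the bound in part (a) equals $1/36$ at every sample size. Finally, we consider the strong moment condition.

**Theorem 3.5.** *Replace Assumption 1.1 by Assumption 1.2. Redefine $r:=(B^2/n)^{p/(p+2)}\le1$, $\gamma:=r^{1/p}/\sigma$ and $h:=1$.*

*(a) Theorems 3.2 and 3.3(a) hold for every $d$, where $\pi$ now fixes $\Omega=\gamma^{-2}I$ and has independent $N(0,\gamma^2)$ entries.*

*(b) Let $d\ge nr$. For every learner, there is a law satisfying Assumptions 1.2 and 1.3 under which $\mathcal E(\widehat q)\ge r(1+\log L)^{-p}/512$ with probability at least $1/16$.*

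**Remark 3.6** (Size of the gap). Tang et al. [2022] simulate with tail index $1.1$. As $p\uparrow1.1$, the exponent $1-1/p$ tends to $0.09$, whereas $p/(p+1)$ and $p/(p+2)$ tend to $0.52$ and $0.35$. These are worst-case exponents over the moment class, rather than predictions for a particular design.

**Remark 3.7** (Finite variance). Let $p=2$, $r<Ld/n$ and $M\ge\log^2L$. Then $m/n\lesssim r$, so Theorems 3.1 and 3.2 match up to constants at a fixed confidence level. The minimax rate is

$$\max\{(Bd/n)^{2/3},\ B/\sqrt n\},$$

compared with $B\sqrt{d/n}$ in Theorem 3.4.

**Remark 3.8** (Limitations). We do not claim that Algorithm 2 runs in polynomial time. The guarantee for Algorithm 1 needs Assumption 1.3, and that algorithm revisits the sample at every iteration. Our rates therefore count samples, not gradient evaluations. The logarithmic factors are not optimized.

## 4 PERTURBATION INEQUALITIES FOR THE TRACE-NORM BALL

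Roughly speaking, noise of size $\gamma$ in each row of a matrix raises its risk by $(\sigma\gamma)^p$, up to logarithms. With suitably shaped noise, the perturbed matrix can be described in about $d\tau/\gamma+\tau^2/\gamma^2$ nats. Balancing these quantities gives (2).

We write $H^2(P,P'):=1-\sum_y\sqrt{P(y)P'(y)}$ and

$$c(\Omega,a):=\min\{\tfrac12a^\top\Omega^{-1}a,\ m\}.$$

The standard facts (F1)–(F4) are stated in Section 6. The first lemma is a matrix form of Cherapanamjeri et al. [2022, Lemma 4.1].

**Lemma 4.1.** *Under Assumption 1.1, $\mathbb E(a^\top\Sigma a)^{p/2}\le4\sigma^p(\operatorname{tr}\Sigma)^{p/2}$ for every $\Sigma\succeq0$.*

*Proof.* Let $g\sim N(0,\Sigma)$ be independent of $a$. A standard normal variable exceeds one in absolute value with probability at least $1/4$. Hence $\mathbb E_g|\langle g,a\rangle|^p\ge\frac14(a^\top\Sigma a)^{p/2}$. On the other hand, $\mathbb E|\langle g,a\rangle|^p\le\sigma^p\mathbb E\|g\|^p\le\sigma^p(\operatorname{tr}\Sigma)^{p/2}$. □

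**Lemma 4.2.** *Let $X-X^\circ$ have independent $N(0,\Omega^{-1})$ rows. For every $(a,y)$:*

*(a) $\mathbb E_X[-\log f_X(y|a)]\le\ell(X^\circ a,y)+c(\Omega,a)+2/n$;*

*(b) $\mathbb E_XH^2(f_{X^\circ}(\cdot|a),f_X(\cdot|a))\le c(\Omega,a)$.*

*Proof.* Put $z=X^\circ a$ and $t^2=a^\top\Omega^{-1}a$. Then $Xa=z+w$ with $w\sim N(0,t^2I_L)$. By Jensen's inequality,

$$\mathbb E\log\sum_le^{z_l+w_l}\le\log\sum_le^{z_l}+\frac{t^2}2.\tag{3}$$

Hence $\mathbb E\ell(Xa,y)\le\ell(z,y)+t^2/2$. Part (a) follows because $-\log f_X\le\min\{m,\ell(Xa,y)+2/n\}$ and $\ell\ge0$.

For part (b), (3) gives $\mathbb E\,\mathrm{KL}(s_{X^\circ}(\cdot|a)\|s_X(\cdot|a))\le t^2/2$. Mixing both arguments with the uniform law does not increase $H^2$, and $H^2\le\min\{1,\mathrm{KL}\}$. □

We now state the main inequality of this section.

**Proposition 4.3.** *Under Assumption 1.1, for every $X^\circ\in\mathcal X$ there is a law $Q_{X^\circ}$ on pairs $(\Omega,X)$ such that:*

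*(a) given $\Omega$, the matrix $X-X^\circ$ has independent $N(0,\Omega^{-1})$ rows;*

*(b) $\mathbb E_{Q_{X^\circ}}\mathbb E_a\,c(\Omega,a)\le8m^{1-p/2}r$;*

*(c) $\mathrm{KL}(Q_{X^\circ}\|\pi)\le6hnr$.*

*Proof.* We take (a) as the definition of the conditional law, so only the law of $\Omega$ has to be chosen. We will ensure that

$$\mathbb E\operatorname{tr}\Omega^{-1}\le2\gamma^2.\tag{4}$$

This implies (b). Indeed, $c(\Omega,a)\le m^{1-p/2}(a^\top\Omega^{-1}a)^{p/2}$, so Lemma 4.1 and Jensen's inequality bound the left side of (b) by $8m^{1-p/2}(\sigma\gamma)^p=8m^{1-p/2}r$.

*Case $r<Ld/n$.* Let $\lambda_1,\dots,\lambda_d$ be the singular values of $X^\circ$, padded with zeros, and put $x_i:=\lambda_i/\gamma$. Let $U$ be diagonal in the right singular basis of $X^\circ$, with eigenvalues

$$u_i:=\min\{x_i^2,\ d\lambda_i/\tau\}.$$

With $\nu:=2d+1$, draw $\Omega\sim\mathcal W(\nu,\gamma^{-2}(I+U)^{-1})$. Since $\operatorname{tr}U\le d$, (F2) gives

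$$\mathbb E\operatorname{tr}\Omega^{-1}=\gamma^2(1+\operatorname{tr}U/d)\le2\gamma^2.$$

Also by (F2), the divergence between the two Wishart laws is at most $\frac\nu2\log\det(I+U)$. Given $\Omega$, the two Gaussian laws have the same covariance, so their divergence is $\frac12\operatorname{tr}(X^\circ\Omega X^{\circ\top})$. The chain rule now gives

$$\mathrm{KL}(Q_{X^\circ}\|\pi)\le\frac\nu2\sum_{i=1}^d\Big[\log(1+u_i)+\frac{x_i^2}{1+u_i}\Big].$$

We have $\log(1+u_i)\le\log(1+x_i^2)\le x_i$. Considering the two possible values of $u_i$, we also have

$$\frac{x_i^2}{1+u_i}\le\frac{x_i}2+\frac{\lambda_i\tau}{d\gamma^2}.$$

Since $\sum_i\lambda_i\le\tau$ and $\nu\le3d$, we obtain

$$\mathrm{KL}(Q_{X^\circ}\|\pi)\le3\Big(\frac{d\tau}\gamma+\frac{\tau^2}{\gamma^2}\Big)=3\big(dBr^{-1/p}+B^2r^{-2/p}\big).$$

In this case $r$ equals the maximum in (2), so each of the last two summands is at most $nr$.

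*Case $r=Ld/n$.* Fix $\Omega=d\gamma^{-2}I$, so that (4) holds. Put $v_1=\gamma^2/d$ and $v_0=v_1+\tau^2/(Ld)$. As $\|X^\circ\|_F\le\tau$,

$$\mathrm{KL}(Q_{X^\circ}\|\pi)=\frac12\Big[Ld\log\frac{v_0}{v_1}+\frac{Ldv_1+\|X^\circ\|_F^2}{v_0}-Ld\Big]\le\frac{Ld}2\log\Big(1+\frac{\tau^2}{L\gamma^2}\Big)\le hnr.\qquad\square$$

**Lemma 4.4.** *For any prior $\pi$ and any fixed law $Q$, Algorithm 2 satisfies, with probability at least $1-\delta$,*

$$R(\bar q)\le\mathbb E_QR(f_X)+\frac{2\,\mathrm{KL}(Q\|\pi)+8(2+m)\log(1/\delta)}n.$$

*Proof.* Let $\xi_t:=\frac12\log u_t\in[-m/2,m/2]$ and

$$Z_t:=\mathbb E_Q\log\frac{1+u_t}2=\mathbb E_Q[\xi_t+\log\cosh\xi_t].$$

Then $Z_t\ge-\log2$, and

$$\sum_tZ_t=\mathbb E_Q\log\frac{dw_{n+1}}{d\pi}\le\mathrm{KL}(Q\|\pi).$$

Integrating $\tanh x\ge x/(1+x)$ for $x\ge0$ shows that $\xi_t^2\le(2+m)\log\cosh\xi_t$. Since $|\xi+\log\cosh\xi|\le2|\xi|$, it follows that

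$$\theta Z_t^2\le\mathbb E_Q\log\cosh\xi_t,\qquad\theta:=\frac1{4(2+m)}.$$

Using $e^{-x}\le1-x+x^2$ for $x\ge-1$, we get $e^{-\theta Z_t}\le1-\theta\,\mathbb E_Q\xi_t$.

Given the past, $\mathbb E_Q\xi_t$ has mean $D_t:=\frac12[R(q_t)-\mathbb E_QR(f_X)]$. Therefore $\exp(\theta\sum_t(D_t-Z_t))$ has expectation at most one. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_tD_t\le\mathrm{KL}(Q\|\pi)+\theta^{-1}\log(1/\delta).$$

Convexity of $R$ completes the proof. □

## 5 PROOFS FOR SECTION 3

*Proof of Theorem 3.1.* Put $K:=nr/d\in[1,L]$, so that $M=\min\{K,d\}$. We first note that

$$\sqrt{KM}\,r^{1/p}\le B.\tag{5}$$

If $r\le(Bd/n)^{p/(p+1)}$, this follows from $\sqrt{KM}\le nr/d$. Otherwise $r\le(B^2/n)^{p/(p+2)}$, and it follows from $\sqrt{KM}\le\sqrt{nr}$. Now set

$$\kappa:=\tfrac19\big(1+\tfrac{\log L}{\sqrt M}\big)^{-p},\qquad\eta:=\kappa r,\qquad k:=\lceil\kappa K\rceil,\qquad A:=\sigma\eta^{-1/p}.$$

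Then $2k\le L$, $k\le2K$ and $n\eta\le kd$.

*The construction.* Let $a=A\sqrt d\,e_j$ with probability $\eta/d$ for each $j\in[d]$, and let $a=0$ otherwise. For a unit vector $v$, Jensen's inequality gives

$$\mathbb E|\langle v,a\rangle|^p=\eta A^p\cdot\frac1d\sum_j|\sqrt d\,v_j|^p\le\sigma^p.$$

For $\omega\in\{\pm1\}^{k\times d}$, define $Z\in\mathbb R^{L\times d}$ by

$$Z_{2i-1,j}=\log L+\omega_{ij},\qquad Z_{2i,j}=\log L-\omega_{ij}\qquad(i\le k),$$

with all other rows zero. Let $\bar X:=Z/(A\sqrt d)$.

The constant part of $Z$ has rank one and trace norm $\sqrt{2kd}\log L$. The remaining part has rank at most $\min\{k,d\}$ and Frobenius norm $\sqrt{2kd}$. By (5) and $p\le2$,

$$\|\bar X\|_{tr}\le\frac{\sqrt{2k}\,\big(\log L+\sqrt{\min\{k,d\}}\big)}A\le3\kappa^{1/p}\Big(1+\frac{\log L}{\sqrt M}\Big)\frac{\sqrt{KM}\,r^{1/p}}\sigma\le\tau.$$

*The risk.* At the $j$-th covariate value, each label pair $\{2i-1,2i\}$ has the same probability $w\in[\frac1{2k},\frac1k]$, which does not depend on $\omega$. Within this pair, the first label has conditional probability $(1+e^{-2\omega_{ij}})^{-1}$, which differs from $1/2$ by more than $0.38$.

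Draw $\omega$ uniformly. One observation falls in cell $(i,j)$, meaning covariate value $j$ and label pair $i$, with probability $\eta w/d\le1/n$. The cell is thus empty with probability at least $(1-1/n)^n\ge1/4$. In that event $\omega_{ij}$ is uniform given the data.

Let $\widehat q_{ij}$ be the conditional probability that $\widehat q$ assigns to the first label of the cell. Call the cell *wrong* if $\omega_{ij}=1$ and $\widehat q_{ij}\le1/2$, or if $\omega_{ij}=-1$ and $\widehat q_{ij}>1/2$. The fraction $F$ of wrong cells has $\mathbb EF\ge1/8$, and hence $\mathbb P(F\ge1/16)\ge1/16$.

Under Assumption 1.3, $\mathcal E(\widehat q)=\mathbb E_a\mathrm{KL}(s_{\bar X}\|\widehat q)$. By Pinsker's inequality, the within-pair divergence of a wrong cell is at least $1/4$. The chain rule gives

$$\mathcal E(\widehat q)\ge\frac\eta d\cdot w\cdot kdF\cdot\frac14\ge\frac{\eta F}8.$$

So for some $\omega$ we have $\mathcal E(\widehat q)\ge\eta/128$ with probability at least $1/16$. □

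*Proof of Theorem 3.2.* Let $X^\circ$ minimize (1) and take $Q=Q_{X^\circ}$. Lemma 4.2(a) and Proposition 4.3(b) give

$$\mathbb E_QR(f_X)\le R(s_{X^\circ})+8m^{1-p/2}r+2/n.$$

The claim now follows from Lemma 4.4 and Proposition 4.3(c). □

*Proof of Theorem 3.3.* We first prove part (a). Write $\bar s=s_{\bar X}$ and $\mathsf H(q,q'):=\mathbb E_aH^2(q(\cdot|a),q'(\cdot|a))$. For fixed $(\Omega,X)$, define

$$V_1:=n\mathsf H(\bar s,f_X)-\frac12\sum_i\log\frac{\bar s(y_i|a_i)}{f_X(y_i|a_i)},\qquad V_2:=\frac1m\sum_i\big[c(\Omega,a_i)-2\mathbb E_ac(\Omega,a)\big].$$

By Assumption 1.3, $\mathbb Ee^{V_1}=e^{n\mathsf H}(1-\mathsf H)^n\le1$, where $\mathsf H=\mathsf H(\bar s,f_X)$. Since $e^x\le1+2x$ on $[0,1]$, we also have $\mathbb Ee^{V_2}\le1$. By (F1), with probability at least $1-\delta$,

$$\mathbb E_QV_j\le\mathrm{KL}(Q\|\pi)+\log(2/\delta)\qquad\text{for }j=1,2\text{ and all }Q.\tag{6}$$

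Because (6) is uniform in $Q$, we may take the data-dependent law $Q=Q_{\widehat X}$. The right side is then at most $\Gamma:=6hnr+\log(2/\delta)$. The bound on $V_2$ and Proposition 4.3(b) give

$$\mathbb E_Q\sum_ic(\Omega,a_i)\le16nmr+m\Gamma.$$

Together with Lemma 4.2(a) and $\widehat R(\widehat X)\le\widehat R(\bar X)+\epsilon$, this yields

$$\mathbb E_Q\sum_i\log\frac{\bar s(y_i|a_i)}{f_X(y_i|a_i)}\le n\epsilon+2+16nmr+m\Gamma.$$

Substituting into the bound on $V_1$, we obtain

$$\mathbb E_Q\mathsf H(\bar s,f_X)\le\frac\epsilon2+\frac1n+8mr+\Big(1+\frac m2\Big)\frac\Gamma n.$$

Next, $\sqrt{\mathsf H}$ satisfies the triangle inequality. Lemma 4.2(b) and Proposition 4.3(b) therefore give

$$\mathsf H(\bar s,f_{\widehat X})\le2\,\mathbb E_Q\mathsf H(\bar s,f_X)+16mr.$$

Finally, $\bar s/f_{\widehat X}\le e^m$, so (F3) gives $\mathcal E(f_{\widehat X})\le2(2+m)\mathsf H(\bar s,f_{\widehat X})$. This proves part (a).

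For part (b), the Hessian of $\ell(\cdot,y)$ is at most $I$. Hence $\widehat R_\rho$ is $\rho^2$-smooth in the Frobenius norm, in which $\mathcal X$ has diameter at most $2\tau$. By (F4), $X_N$ minimizes $\widehat R_\rho$ to within $8\tau^2\rho^2/(N+2)\le r$.

For the analysis, replace every observation with $\|a\|>\rho$ by the covariate $0$ and a uniform label. The new law satisfies Assumptions 1.1 and 1.3 with the same $\bar X$, and its empirical risk differs from $\widehat R_\rho$ by a constant. Part (a), with $\epsilon=r$, thus bounds the contribution of $\{\|a\|\le\rho\}$ to $\mathcal E(f_{X_N})$.

By Lemma 4.1, the complementary event has probability at most $4(\sigma\sqrt d/\rho)^p=4r$. It contributes at most $4mr$. □

*Proof of Theorem 3.4.* We first prove part (a). Index the coordinates by $0,\dots,d'$, where $d'=d-1$, and set

$$\eta:=d'/n,\qquad A:=\sigma\eta^{-1/p}/\sqrt2,\qquad x_0:=\tau/3,\qquad t:=\log(5(L-1)).$$

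The condition on $B$ gives $t/x_0\le\sigma$ and $Ax_0\ge10\log(2L)$.

For $\zeta\in\{\pm1\}^{d'}$, the covariate equals

- $b_0:=(t/x_0)e_0$ with probability $1/2$;
- $b_j:=A(\zeta_je_0+\sqrt{d'}e_j)$ with probability $\eta/(2d')$, for each $j\in[d']$;
- $0$ otherwise.

For a unit vector $v$, the average of $(\zeta_jv_0+\sqrt{d'}v_j)^2$ over $j$ is at most $2$. Thus

$$\mathbb E|\langle v,a\rangle|^p\le\tfrac12\sigma^p+\tfrac\eta2(\sqrt2A)^p=\sigma^p.$$

Let $\bar X$ be zero except for its first row, which is

$$x_0e_0+\frac1{\sqrt{d'}}\sum_{j\ge1}\Big(\frac{\log(L-1)}A-\zeta_jx_0\Big)e_j.$$

Then $\|\bar X\|_{tr}\le\sqrt5x_0\le\tau$. Label $1$ has probability $5/6$ at $b_0$ and probability $1/2$ at every other $b_j$. The remaining labels are equally likely.

Define the linear functional $D(z):=z_1-\frac1{L-1}\sum_{l\ge2}z_l$. Call $j\ge1$ *bad* if $|D(\widehat Xb_j)|\ge A|D(\widehat Xe_0)|$. For any $\widehat X$, at least one value of $\zeta_j$ makes $j$ bad.

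Draw $\zeta$ uniformly. The value $b_j$ is absent from the sample with probability $(1-\frac1{2n})^n\ge1/2$, and then $\zeta_j$ is uniform given the data. So the fraction $F$ of bad indices has $\mathbb EF\ge1/4$ and $\mathbb P(F\ge1/8)\ge1/8$.

If $s_{\widehat X}(1|b_0)<2/3$, Pinsker's inequality gives $\mathcal E(s_{\widehat X})\ge1/36$. Otherwise Jensen's inequality gives

$$D(\widehat Xb_0)\ge\log(2(L-1))\ge0.4t,$$

so $D(\widehat Xe_0)\ge0.4x_0$.

At $b_j$ with $j\ge1$, the expected loss of a logit vector $z$ is at least $|D(z)|/2$, while the entropy of the label is at most $\log L$. The conditional excess risk at a bad index is therefore at least $0.2Ax_0-\log L\ge0.1Ax_0$. On the event $F\ge1/8$, we conclude that

$$\mathcal E(s_{\widehat X})\ge\frac{\eta Ax_0}{160}=\frac{B\eta^{1-1/p}}{480\sqrt2}\ge\frac B{1000}\Big(\frac dn\Big)^{1-1/p}.$$

The last step uses $d/2\le d'\le d$. Fixing a suitable $\zeta$ proves part (a).

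Part (b) is a standard truncation argument; compare Liu [2025]. Let $\rho:=\sigma\sqrt d(n/d)^{1/p}$, and run projected stochastic gradient descent on $\mathbb E[\ell(Xa,y)\mathbb 1\{\|a\|\le\rho\}]$.

The loss is $\sqrt2$-Lipschitz in the logits. By Lemma 4.1, the stochastic gradients have second moment at most $G^2:=8\rho^{2-p}(\sigma\sqrt d)^p$. By (F4), the averaged iterate $\widehat X$ has expected error at most $\tau G/\sqrt n=\sqrt8B(d/n)^{1-1/p}$ on the truncated objective.

Let $X^\circ$ minimize (1). Since $\mathbb P(\|a\|>\rho)\le4d/n$, Hölder's inequality and Lemma 4.1 bound the omitted part by

$$\sqrt2\,\mathbb E_a\big[\|(\widehat X-X^\circ)a\|\mathbb 1\{\|a\|>\rho\}\big]\le\sqrt2\cdot4^{1/p}\cdot2B\,(4d/n)^{1-1/p}=8\sqrt2B(d/n)^{1-1/p}.$$

Adding the two bounds completes the proof. □

*Proof of Theorem 3.5.* For part (a), let $Q_{X^\circ}$ fix $\Omega=\gamma^{-2}I$ and add independent $N(0,\gamma^2)$ entries to $X^\circ$. Then

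$$\mathbb E_ac(\Omega,a)\le m^{1-p/2}\gamma^p\,\mathbb E\|a\|^p\le m^{1-p/2}r,\qquad\mathrm{KL}(Q_{X^\circ}\|\pi)\le\frac{\tau^2}{2\gamma^2}=\frac{nr}2.$$

So the conclusions of Proposition 4.3 hold. The proofs of Theorems 3.2 and 3.3(a) use Assumption 1.1 only through that proposition.

For part (b), put $\eta:=\frac14(1+\log L)^{-p}r$, $A:=\sigma\eta^{-1/p}$ and $d':=\lceil n\eta\rceil\le\min\{d,2nr\}$. Repeat the construction of Theorem 3.1 with $k=1$, the covariate values $Ae_1,\dots,Ae_{d'}$, and $\bar X=Z/A$. Now $\mathbb E\|a\|^p=\sigma^p$, and

$$\|\bar X\|_{tr}\le\frac{\sqrt{2d'}\,(1+\log L)}A\le\frac{\sqrt{nr}\,r^{1/p}}\sigma=\tau.$$

Each cell has probability at most $\eta/d'\le1/n$, so the same argument gives the bound $\eta/128$. □

## 6 SUMMARY OF THE STANDARD RESULTS USED

**(F1)** Suppose that a random function $V$ satisfies $\mathbb Ee^{V(\vartheta)}\le1$ for every fixed $\vartheta$, and let $\pi$ be a fixed prior. With probability at least $1-\delta$, every law $Q$ satisfies $\mathbb E_QV\le\mathrm{KL}(Q\|\pi)+\log(1/\delta)$ [Catoni, 2004].

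**(F2)** The law $\mathcal W(\nu,S)$ is that of $\Omega=\sum_{i\le\nu}g_ig_i^\top$, for independent $g_i\sim N(0,S)$. For $\nu>d+1$, $\mathbb E\Omega=\nu S$ and $\mathbb E\Omega^{-1}=S^{-1}/(\nu-d-1)$ [Muirhead, 1982]. By data processing,

$$\mathrm{KL}(\mathcal W(\nu,S_1)\|\mathcal W(\nu,S_0))\le\tfrac\nu2\big[\operatorname{tr}(S_0^{-1}S_1)-d-\log\det(S_0^{-1}S_1)\big].$$

**(F3)** If $P/P'\le e^m$, then $\mathrm{KL}(P\|P')\le2(2+m)H^2(P,P')$ [Birgé and Massart, 1998].

**(F4)** For a convex $\Lambda$-smooth function on a convex set of diameter $D$, $N\ge1$ Frank-Wolfe steps of size $2/(k+2)$ leave error at most $2\Lambda D^2/(N+2)$ [Jaggi, 2013]. For a convex function with stochastic gradients of second moment at most $G^2$, averaged projected stochastic gradient descent with step $\tau/(G\sqrt n)$, started within distance $\tau$ of a minimizer, has expected error at most $\tau G/\sqrt n$ [Nemirovski et al., 2009].

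## REFERENCES

Y. Amit, M. Fink, N. Srebro, and S. Ullman. Uncovering shared structures in multiclass classification. *ICML*, 2007.

A. Argyriou, T. Evgeniou, and M. Pontil. Convex multi-task feature learning. *Machine Learning*, 2008.

L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.

O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

Y. Cherapanamjeri, N. Tripuraneni, P. Bartlett, and M. Jordan. Optimal mean estimation without a variance. *COLT*, 2022.

A. Dalalyan. Exponential weights in multivariate regression and a low-rankness favoring prior. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.

D. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: the importance of being improper. *COLT*, 2018.

E. Hazan, T. Koren, and K. Levy. Logistic regression: tight bounds for stochastic and online optimization. *COLT*, 2014.

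M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

S. Kakade and A. Ng. Online bounds for Bayesian algorithms. *NeurIPS*, 2004.

Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Trans. Inf. Theory*, 2019.

T. Levy and F. Abramovich. Generalization error bounds for multiclass sparse linear classifiers. *JMLR*, 2023.

Z. Liu. Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: a refined analysis. arXiv:2512.23178, 2025.

J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 2022.

R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

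L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.

J. Qian, A. Rakhlin, and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

M.-E. Sfyraki and J.-K. Wang. Lions and Muons: optimization via stochastic Frank-Wolfe under heavy-tailed noise. arXiv:2506.04192, 2025.

T. Tang, K. Balasubramanian, and T. C. M. Lee. High-probability bounds for robust stochastic Frank-Wolfe algorithm. *UAI*, 2022, with supplementary material.

D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. Preprint, 2023.

L. Yang, J. Fang, H. Duan, H. Li, and B. Zeng. Fast low-rank Bayesian matrix completion with hierarchical Gaussian prior models. *IEEE Trans. Signal Process.*, 2018.

H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260, 2026.

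T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.
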